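\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\1{{\mathbf 1}}
\def\D{{\mathfrak D}}
\def\A{{\mathcal A}}
\def\cost{{\mathcal C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\TV}{TV}

\title{The optimal size of the shape in a storage model,\\ up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items arrive in Poisson streams at subsets (neighborhoods) of $n$ nodes, and each item is stored for ever at a node of its neighborhood. Menshikov, Sisko and Vachkovskaia found when the shape, that is, the vector of centered loads, can be made stable. For arbitrary neighborhoods and rates, we find the smallest achievable long-run mean square of the shape up to a factor $O(\log^{20}n)$. It is given by a convex program built from minimum cuts. One policy comes within this factor of the optimum for the sum of the $k$ largest squared deviations, for all $k$ at once. This policy is local, but it uses a clock and past load differences. We also give models in which every local Markov policy, monotone or not, loses a factor of order at least~$n$.
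\end{abstract}

\section{Description of the model}

When each job can be handled by only some of the servers, routing alone has to keep the loads even. The storage model of Menshikov, Sisko and Vachkovskaia~\cite{MSV} isolates this problem. There are $n\ge2$ nodes and non-empty neighborhoods $S_1,\dots,S_K$ that cover $\{1,\dots,n\}$. The neighborhoods receive independent Poisson streams of items, with rates $\lambda_1,\dots,\lambda_K>0$. A policy places each item at a node of its neighborhood, where it stays. We choose the unit of time so that $\sum_i\lambda_i=n$.

Let $X_v(t)$ be the load of node $v$ at time $t$. The \emph{shape} $\tilde X(t)$ is the load vector with the average load subtracted from each coordinate, and $\sum_v\tilde X_v(t)^2$ is the \emph{shape magnitude}. By~\cite{MSV}, the shape can be made positive recurrent exactly when the neighborhoods form a connected system and a certain linear system has a positive solution. Local policies such as Join the Shortest Queue (JSQ) then suffice. It is also shown there that JSQ minimizes the expected shape magnitude one step ahead. Two questions remain. How small can the shape be kept in the long run? Can a local policy keep it that small?

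The closest earlier work concerns \emph{graphical allocation}~\cite{KP,PTW}. There the neighborhoods are the edges of a $d$-regular graph, all rates are equal, and one studies the gap $\max_vX_v-\min_vX_v$. For edge connectivity $\kappa$, Bansal and Feldheim~\cite{BF} obtained a gap $O((d/\kappa)\log^4n\log\log n)$ with a non-local policy, and proved the lower bound $\Omega(d/\kappa+\log n)$. Okechukwu~\cite{O2} removed one logarithm from the upper bound. The extensions to irregular graphs in these papers balance loads divided by degrees. For general rates on pairs, \cite{O2} gives a lower bound and leaves open whether it can be matched when the goal is equal loads. As for locality, every monotone function of the current load difference along an edge gives a gap $\Omega(\sqrt n)$ on the cycle~\cite{O1}. Limits of local feedback in linear consensus networks are studied in~\cite{BJMP,TMSB}.

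We answer both questions for every storage model, up to a power of $\log n$. Each way of splitting the streams that gives all nodes rate one assigns to node $v$ a bottleneck $\beta_v$, the capacity of a minimum cut around $v$. The optimal shape magnitude is, up to logarithms, the minimum of $\sum_v\beta_v^{-2}$ over these splittings. The same holds for the sum of the $k$ largest terms, and a single local policy with memory is nearly optimal for all $k$. This is an approximate dynamic counterpart of the static fact that a locally balanced fractional assignment minimizes all sums of a convex function of the loads~\cite{H}. For the gap on regular graphs our power of the logarithm is worse than in~\cite{BF,O2}.

Section~\ref{notation} defines the policies and the bottlenecks, and Section~\ref{results} contains the theorems. Standard tools are listed in Section~\ref{prelim}. The local policy is built and analyzed in Section~\ref{s:upper}. The two lower bounds are proved in Sections~\ref{s:lower} and~\ref{s:markov}.

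\section{Notations and definitions}
\label{notation}

We write $|x|$ for the Euclidean norm, $\delta_v$ for the coordinate vectors, and $\1_A$ for the indicator vector of a set $A$. Let $\R^n_0$ be the space of vectors with zero sum and $F$ the orthogonal projection onto it, so that $\tilde X=FX$. For $1\le k\le n$ put
\[
\D_k(x)=\max_{|I|=k}\ \sum_{v\in I}x_v^2 .
\]
Then $\sqrt{\D_k}$ is a norm, $\D_k$ is non-decreasing in $k$, and $\D_k/k$ is non-increasing in $k$. The shape magnitude is $\D_n(\tilde X)$, and the squared gap lies between $\D_1(\tilde X)$ and $4\D_1(\tilde X)$.

\begin{df}
A \emph{routing policy} $P$ specifies, for each $i$ and $t$, a probability distribution $P^{(i)}(t)$ on $S_i$ that depends predictably on the past of the whole system. An item arriving at $S_i$ at time $t$ is placed according to $P^{(i)}(t)$.

The policy is \emph{local} if $P^{(i)}(t)$ is a function of $t$ and of the differences $X_v(t')-X_w(t')$ with $v,w\in S_i$ and $t'<t$. It is \emph{local Markov} if $P^{(i)}(t)$ is a fixed function of the current differences $X_v(t-)-X_w(t-)$, $v,w\in S_i$.
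\end{df}

The local policies of~\cite{MSV} are our local Markov policies. As in that paper, a policy may be designed with knowledge of all the $S_i$ and $\lambda_i$. The initial configuration is deterministic and arbitrary. The long-run costs of a policy are
\[
\cost_k(P)=\limsup_{t\to\infty}\E\,\D_k(\tilde X(t)),\qquad k=1,\dots,n.
\]

Let $\A$ be the polytope of non-negative arrays $\alpha=(\alpha_{iv})$ that vanish for $v\notin S_i$ and satisfy
\begin{equation}
\label{lin}
\sum_v\alpha_{iv}=\lambda_i\quad\text{for all }i,\qquad
\sum_i\alpha_{iv}=1\quad\text{for all }v.
\end{equation}
This is the linear system of~\cite{MSV}. Write $\alpha_i(A)=\sum_{v\in A}\alpha_{iv}$.

\begin{df}
For $\alpha\in\A$, the \emph{capacity} of a set $A$ of nodes and the \emph{bottleneck} of a node $v$ are
\[
\cp_\alpha(A)=\sum_{i=1}^K\frac{\alpha_i(A)\,\alpha_i(A^c)}{\lambda_i},
\qquad
\beta_v(\alpha)=\min_{A\ni v,\ |A|\le n/2}\cp_\alpha(A).
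\]
We set
\begin{equation}
\label{Gamma}
\Gamma_k=\min_{\alpha\in\A}\ \max_{|I|=k}\ \sum_{v\in I}\frac1{\beta_v(\alpha)^2},
\end{equation}
with $1/0=\infty$, and with $\Gamma_k=\infty$ if $\A$ is empty.
\end{df}

Since $\alpha_i(A^c)=\lambda_i-\alpha_i(A)$, capacities and bottlenecks are concave in $\alpha$. So \eqref{Gamma} is a convex program. Also, $\cp_\alpha$ is the cut function of the graph with weights
\[
u^\alpha_e=\sum_i\frac{\alpha_{iv}\alpha_{iw}}{\lambda_i},\qquad e=\{v,w\},\ v\ne w.
\]
By \eqref{lin}, the weights of the edges at any node add up to at most one.

\begin{rmk}
The numbers $\Gamma_k$ are finite exactly under the stability condition of~\cite{MSV}: the neighborhoods form a connected system, and \eqref{lin} has a solution with $\alpha_{iv}>0$ for all $v\in S_i$. Such a solution gives every cut positive capacity. Conversely, if all cuts have positive capacity under $\alpha$, the pairs $(i,v)$ with $\alpha_{iv}>0$ form a connected bipartite graph. Any other pair with $v\in S_i$ closes an even cycle, and a small alternating perturbation along this cycle makes its entry positive.
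\end{rmk}

\begin{ex}
\label{examples}
(a) Let the neighborhoods be the edges of a connected $d$-regular graph, each with rate $2/d$. Equal splitting maximizes all capacities. Hence
\[
\Gamma_n=4d^2\sum_v\kappa_v^{-2},\qquad \Gamma_1=4d^2\max_v\kappa_v^{-2},
\]
where $\kappa_v$ is the least number of edges leaving a set that contains $v$ and has at most $n/2$ nodes.

(b) Take the neighborhoods $\{v,n\}$ for $v<n$, and $\{1,\dots,n\}$, each with rate one, where $n\ge3$. Hall's condition holds with a fixed margin: $|A|-\sum_{S_i\subset A}\lambda_i\ge1$ for every non-empty proper $A$. However, $\sum_{v<n}\cp_\alpha(\{v\})\le2$ for all $\alpha\in\A$, so $\Gamma_n\ge(n-1)^3/4$. Thus the bottlenecks can be far smaller than this margin.

(c) For $0<\eps\le1/4$, the \emph{$\eps$-path} has neighborhoods $\{v,v+1\}$, $v<n$, with rate $2\eps$. It also has all singletons, with rate $1-\eps$ at the two ends and $1-2\eps$ elsewhere. The only element of $\A$ splits each pair equally, and $\eps/2\le\beta_v\le\eps$. So $k\eps^{-2}\le\Gamma_k\le4k\eps^{-2}$.
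\end{ex}

\section{Optimal size of the shape}
\label{results}

Our main result is the following.

\begin{theo}
\label{t:upper}
There is an absolute constant $C$ such that every storage model with $\Gamma_1<\infty$ has a local routing policy $P^*$ with
\[
\cost_k(P^*)\le C(\log n)^{20}\,\Gamma_k\qquad\text{for all }k=1,\dots,n.
\]
If the system starts empty, the same bound holds for $\E\,\D_k(\tilde X(t))$ at every time~$t$. Moreover, for some $t_0>0$ the sequence $\tilde X(mt_0)$, $m\ge0$, is an irreducible positive recurrent Markov chain.
\end{theo}

Under $P^*$ an arriving item samples two nodes of its neighborhood. It chooses between them using only the time and the history of their load difference over a bounded window.

The converse holds for all policies, including those that see the whole system.

\begin{theo}
\label{t:lower}
For every storage model, every routing policy $P$ and every $k$,
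\[
\cost_k(P)\ge10^{-6}\,\Gamma_k .
\]
\end{theo}

\begin{cor}
If $\Gamma_1<\infty$, the optimal long-run expected shape magnitude lies between $10^{-6}\Gamma_n$ and $C(\log n)^{20}\Gamma_n$. The local policy $P^*$ satisfies
\[
\cost_k(P^*)\le10^6C(\log n)^{20}\inf_P\cost_k(P)\qquad\text{for all }k.
\]
\end{cor}

The factor depends only on $n$. It does not depend on the number or sizes of the neighborhoods, or on how close the rates are to the boundary of the stability region.

Local Markov policies suffice for stability, but they cannot replace $P^*$.

\begin{theo}
\label{t:markov}
There is an absolute constant $c>0$ such that, on the $\eps$-path with $\eps\le cn^{-2}$, every local Markov policy $P$ satisfies
\[
\cost_n(P)\ge c\,n\,\Gamma_n .
\]
\end{theo}

In particular, JSQ can be worse than optimal by a factor of order at least $n/\log^{20}n$, in spite of its one-step optimality. Unlike the bound of~\cite{O1}, Theorem~\ref{t:markov} needs no monotonicity, but it does need the pairs to have a small rate. We leave open whether it holds for fixed $\eps$. We have not tried to optimize the exponent $20$.

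\section{Proofs}

After listing the standard facts we need, we prove the three theorems in order. The three proofs are independent. The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Preliminaries}
\label{prelim}

We use Brouwer's fixed point theorem, Parseval's identity, the Paley--Zygmund inequality, Foster's criterion~\cite[Theorem 2.2.3]{FMM}, and the following three facts.

Hardy's inequality~\cite[Theorem 326]{HLP} states that for non-negative $a_1,\dots,a_k$,
\begin{equation}
\label{hardy}
\sum_{j=1}^k\Big(\frac{a_1+\dots+a_j}{j}\Big)^2\le4\sum_{j=1}^ka_j^2 .
\end{equation}

The cut function of a graph with non-negative weights satisfies
\begin{equation}
\label{posi}
\cp(A\setminus A')+\cp(A'\setminus A)\le\cp(A)+\cp(A'),
\end{equation}
as one checks edge by edge.

Given finitely many points in a Euclidean space, let $\nu(r)$ be the number of components obtained by joining points at distance at most $r$. By Kruskal's algorithm, a minimum spanning tree has length $\int_0^\infty(\nu(r)-1)\,dr$. Listing the points in depth-first order gives a path of at most twice this length.

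\subsection{Proof of Theorem~\ref{t:upper}}
\label{s:upper}

We first reduce the model to the control of flows on a weighted graph. Lemmas~\ref{l:tour}--\ref{l:cond} then provide conductances on this graph, one set for each time scale. The policy combines them with the filters of Lemma~\ref{l:filter}, and it is analyzed in Lemmas~\ref{l:good} and~\ref{l:safe}.

For edge weights $u$, let $u(\partial A)$ be the total weight of the edges leaving $A$.

\begin{lm}
\label{l:reduce}
If $\Gamma_1<\infty$, there are $\alpha\in\A$, $\gamma\in(0,1]$, weights $u_e\ge0$ and numbers $s_v$ with the following properties.
\begin{itemize}
\item[(a)] $\gamma u_e\le u_e^\alpha$ for all $e$, and $\sum_{e\ni v}u_e\le1$ for all $v$.
\item[(b)] $u(\partial A)\ge1/s_v$ whenever $v\in A$ and $|A|\le n/2$.
\item[(c)] The $s_v$ lie in $[1,2n^2]$ and take at most $\lceil\log_2n\rceil$ values. The set $U_*$ on which they are smallest satisfies $\sum_vs_v\le4\sum_{v\in U_*}s_v$.
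\item[(d)] $\D_k(s)\le C\gamma^2(\log n)^2\,\Gamma_k$ for all $k$.
\end{itemize}
\end{lm}

\begin{proof}
Take a minimizer in \eqref{Gamma} for each of the $p=\lfloor\log_2n\rfloor+1$ values $k=1,2,4,\dots$, and let $\alpha$ be their average. By concavity, $\beta_v=\beta_v(\alpha)$ is at least $1/p$ times the bottleneck of $v$ under any of these minimizers. Rounding $k$ down to a power of two, we get
\begin{equation}
\label{mix}
\D_k\big((1/\beta_v)_v\big)\le2p^2\Gamma_k\qquad\text{for all }k.
\end{equation}
Put $\beta=\min_v\beta_v>0$ and
\[
\gamma=\min(1,n^2\beta),\qquad u_e=\gamma^{-1}\min(u_e^\alpha,n\beta),\qquad \bar s=\frac1n\sum_v\frac\gamma{\beta_v}.
\]
Then (a) holds. Let $s_v$ be the least of the numbers $2\bar s,4\bar s,8\bar s,\dots$ that is at least $\gamma/\beta_v$. For $A$ as in (b), we have $u(\partial A)\ge\gamma^{-1}\min(\beta_v,n\beta)\ge1/s_v$, because $\bar s\ge\gamma/(n\beta)$. Taking $A=\{v\}$ shows that $s_v\ge1$.

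Next, $s_v\le2\max(\bar s,\gamma/\beta_v)\le2\gamma/\beta\le2n^2$, and the bound $\gamma/\beta_v\le n\bar s$ limits the number of values. At least $n/2$ nodes have $s_v=2\bar s$, while $\sum_vs_v\le4n\bar s$. This proves (c). Finally, $k\bar s^2\le\D_k((\gamma/\beta_v)_v)$, so (d) follows from \eqref{mix}.
\end{proof}

We keep these objects fixed. An \emph{edge} is now a pair with $u_e>0$. Orient each edge $e=(v,w)$ arbitrarily, and put $b_e=\delta_v-\delta_w$. For numbers or vectors $y_1,\dots,y_n$ write
\[
\nabla_ey=y_v-y_w,\qquad \TV(y)=\sum_eu_e|\nabla_ey| .
\]
Let $N=2^\ell$ be the least power of two with $N\ge\max(2n^2,N_0)$, where $N_0$ is a large absolute constant chosen last. The constants in the lemmas below do not depend on $N_0$. Put
\[
J=40\ell,\qquad \omega_j=2^{-j}\quad(0\le j\le J).
\]

The next lemma uses the moat-packing argument from network design; see~\cite{GW}.

\begin{lm}
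\label{l:tour}
Let $y_1,\dots,y_n\in\R^n$, and let $U$ be a non-empty set of nodes with $s_v\le\sigma$ for all $v\in U$. Then $U$ can be listed as $v_1,v_2,\dots$ so that
\[
\sum_i|y_{v_{i+1}}-y_{v_i}|\le8\sigma\TV(y).
\]
\end{lm}

\begin{proof}
For $r>0$ join $v,w\in U$ when $|y_v-y_w|\le r$, and let $\nu(r)$ be the number of components. For each component $B$ let
\[
A_B=\{v:\ |y_v-y_w|\le r/2\text{ for some }w\in B\}\subset\{1,\dots,n\}.
\]
These sets are disjoint. If $\nu(r)\ge2$, both $A_B$ and its complement meet $U$. Lemma~\ref{l:reduce}(b), applied to the smaller of the two, gives $u(\partial A_B)\ge1/\sigma$. So in all cases $\nu(r)-1\le\sigma\sum_Bu(\partial A_B)$.

Let $d_v=\min_{w\in U}|y_v-y_w|$. If $v\in A_B$, this minimum is attained in $B$. Hence $v\in A_B$ and $w\notin A_B$ imply $d_v\le r/2<d_v+|y_v-y_w|$. Counting both orientations of each edge, we get $\int_0^\infty\sum_Bu(\partial A_B)\,dr\le4\TV(y)$. The last fact of Section~\ref{prelim} completes the proof.
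\end{proof}

\begin{lm}
\label{l:trace}
For all $y_1,\dots,y_n\in\R^n_0$ and $\theta>0$,
\[
\sum_v\langle y_v,\delta_v\rangle\le16\ell\theta\TV(y)+\frac5\theta\sum_vs_v|y_v| .
\]
\end{lm}

\begin{proof}
For a list $I$ of distinct nodes, let $\Lambda(I)$ be the length of the path through the corresponding points $y_v$. For any $w\in I$,
\begin{equation}
\label{parts}
\sum_{v\in I}\langle y_v-y_w,\delta_v\rangle\le\sqrt{|I|}\,\Lambda(I).
\end{equation}
To see this, expand $y_v-y_w$ as a sum of steps of the path. Each step is then paired with the indicator of a subset of $I$.

Divide the nodes into at most $\ell$ classes according to the value of $s_v$, and list each class as in Lemma~\ref{l:tour}. Call a class $U$ with value $\sigma$ \emph{large} if $|U|\ge\theta^2/\sigma^2$, and \emph{small} otherwise.

Cut the list of a large class into consecutive blocks $I$ with $m\le|I|<2m$, where $m=\lceil\theta^2/\sigma^2\rceil$. Either all blocks are singletons, or $\sqrt{|I|}\le2\theta/\sigma$. In each block choose $w$ with the least $|y_w|$, so that
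\[
\langle y_w,\1_I\rangle\le|I|^{-1/2}\sum_{v\in I}|y_v|\le\frac\sigma\theta\sum_{v\in I}|y_v|.
\]
Summing \eqref{parts} over the blocks gives
\[
\sum_{v\in U}\langle y_v,\delta_v\rangle\le16\theta\TV(y)+\frac1\theta\sum_{v\in U}s_v|y_v|.
\]

Let $o$ minimize $|y_v|$ over $U_*$. If $U$ is small and $w\in U$, then $|y_w-y_o|\le8\sigma\TV(y)$ by Lemma~\ref{l:tour}. So \eqref{parts} with $I=U$ gives
\[
\sum_{v\in U}\langle y_v,\delta_v\rangle\le16\theta\TV(y)+\langle y_o,\1_U\rangle .
\]
It remains to add up the last terms. Since $y_o$ has zero sum, and $\sqrt{|U|}\le\sigma|U|/\theta$ for a large class, Lemma~\ref{l:reduce}(c) gives
\[
\sum_{U\text{ small}}\langle y_o,\1_U\rangle=-\sum_{U\text{ large}}\langle y_o,\1_U\rangle
\le\frac{|y_o|}\theta\sum_vs_v\le\frac4\theta\sum_{v\in U_*}s_v|y_v| .\qedhere
\]
\end{proof}

The following lemma is the central step. Its first inequality will keep the flows within the capacities of the edges, and its second will bound the loads. The self-consistent choice of weights is in the spirit of Lewis's change of density~\cite{L}, and the truncated powers in the proof come from Moser's method~\cite{Mo}.

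\begin{lm}
\label{l:cond}
Let $\omega=\omega_j$ with $1\le j\le J$. There are $c_e\in(0,u_e]$ such that, with
\[
L=\sum_ec_eb_eb_e^{\top},\qquad G=\omega^2I+L,\qquad \Phi_v=G^{-3/4}F\delta_v,\qquad \zeta_v=\omega|\Phi_v|,
\]
we have
\[
c_e|\nabla_e\Phi|\le u_e\quad\text{for all }e,\qquad
\D_k(\zeta)\le C\ell^6\,\D_k(s)\quad\text{for all }k.
\]
\end{lm}

\begin{proof}
The vectors $\Phi_v$ depend continuously on $(c_e)\in\prod_e[0,u_e]$. By Brouwer's theorem we can choose $(c_e)$ with
\[
c_e=\frac{u_e}{1+|\nabla_e\Phi|}\qquad\text{for all }e.
\]
This gives the first inequality, and also $c_e|\nabla_e\Phi|^2\ge u_e(|\nabla_e\Phi|-1)$. The matrix $L$ commutes with $F$, and its spectrum lies in $[0,2]$ by Lemma~\ref{l:reduce}(a).

For a level $\eta>0$ put
\[
\rho_v=\min(1,\zeta_v/\eta)^\ell,\qquad y_v=\rho_v\Phi_v,\qquad
\mathcal E=\sum_eu_e\bar\rho_e|\nabla_e\Phi|,
\]
where $\bar\rho_e$ is the mean of $\rho$ at the two ends of $e$. Let these ends be $v,w$, with $|\Phi_v|\ge|\Phi_w|$. Then
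\[
\langle\nabla_ey,\nabla_e\Phi\rangle=\bar\rho_e|\nabla_e\Phi|^2+\tfrac12(\rho_v-\rho_w)(|\Phi_v|^2-|\Phi_w|^2)\ge\bar\rho_e|\nabla_e\Phi|^2 .
\]
Also $\rho_w\ge\rho_v(|\Phi_w|/|\Phi_v|)^\ell$, so $(\rho_v-\rho_w)|\Phi_w|\le\ell\rho_v|\nabla_e\Phi|$ by Bernoulli's inequality. Hence $|\nabla_ey|\le(\ell+1)\rho_v|\nabla_e\Phi|$, and
\begin{equation}
\label{tvE}
\TV(y)\le4\ell\,\mathcal E .
\end{equation}

Let $a_v=\langle F\delta_v,G^{-1/2}F\delta_v\rangle$. Since $\sum_wG_{vw}\Phi_w=G^{1/4}F\delta_v$, computing $\sum_{v,w}G_{vw}\langle y_v,\Phi_w\rangle$ in two ways gives
\[
\sum_ec_e\langle\nabla_ey,\nabla_e\Phi\rangle+\sum_v\rho_v\zeta_v^2=\sum_v\rho_va_v .
\]
As $\sum_eu_e\bar\rho_e\le\sum_v\rho_v$, it follows that
\begin{equation}
\label{energy}
\mathcal E+\sum_v\rho_v\zeta_v^2\le\sum_v\rho_v+\sum_v\rho_va_v .
\end{equation}

We bound the last sum by splitting the spectrum. For $\nu\in\{\omega,2\omega,\dots,1\}$, let $\Pi_\nu$ be the orthogonal projection onto the span of the eigenvectors of $G$ in $\R^n_0$ with eigenvalues in $[\nu^2,4\nu^2)$. Put $a_{\nu v}=|\Pi_\nu\delta_v|^2/\nu$. Then
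\[
a_v\le\sum_\nu a_{\nu v},\qquad
\nu^{1/2}\langle\Pi_\nu\Phi_v,\delta_v\rangle\ge2^{-3/2}a_{\nu v},\qquad
\nu|\Pi_\nu\Phi_v|\le\sqrt{a_{\nu v}} .
\]
Let $\eps>0$. Apply Lemma~\ref{l:trace} to the vectors $\Pi_\nu y_v$ with $\theta=\eps\nu^{-1/2}$, and multiply by $\nu^{1/2}$:
\[
2^{-3/2}\sum_v\rho_va_{\nu v}\le16\ell\eps\TV(\Pi_\nu y)+\frac5\eps\sum_v\rho_vs_v\sqrt{a_{\nu v}} .
\]
By the inequality of arithmetic and geometric means,
\[
\sum_v\rho_va_{\nu v}\le C\ell\eps\TV(\Pi_\nu y)+C\eps^{-2}\sum_v\rho_vs_v^2 .
\]
There are at most $41\ell$ values of $\nu$, and the projections have orthogonal ranges. Therefore $\sum_\nu\TV(\Pi_\nu y)\le C\sqrt\ell\,\TV(y)$. Summing over $\nu$ and using \eqref{tvE}, we get
\[
\sum_v\rho_va_v\le C\ell^{5/2}\eps\,\mathcal E+C\ell\eps^{-2}\sum_v\rho_vs_v^2 .
\]
Choose $\eps$ so that the coefficient of $\mathcal E$ is one. Since $s_v\ge1$, \eqref{energy} yields
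\begin{equation}
\label{moser}
\sum_v\rho_v\zeta_v^2\le Q\sum_v\rho_vs_v^2,\qquad Q=C\ell^6,
\end{equation}
for every level $\eta$.

Now fix $k$, write $S=\D_k(s)$, and take $\eta^2=8QS/k$. Apart from the $k$ largest, all $s_v^2$ are at most $S/k$. If $\zeta_v\le\eta/2$, then $\rho_v\le2^{-\ell}\le1/n$. Hence
\[
\sum_v\rho_vs_v^2\le S+\frac Sk\sum_v\rho_v\le S+\frac Sk\Big(1+\frac4{\eta^2}\sum_v\rho_v\zeta_v^2\Big).
\]
With \eqref{moser} this gives $\sum_v\rho_v\zeta_v^2\le4QS$. Since $\zeta_v^2\le\eta^2+\rho_v\zeta_v^2$, we conclude that $\D_k(\zeta)\le12QS$.
\end{proof}

We write $c^j_e,L_j,G_j,\zeta^j$ for the objects that belong to $\omega_j$.

A power series $\Psi(z)=\sum_{i\ge0}\Psi_iz^i$ acts on a sequence $(y_m)_{m\ge0}$ by $(\Psi y)_m=\sum_{i\le m}\Psi_iy_{m-i}$. We call such a series a \emph{filter}. Let $r_j=1-\omega_j$ and $\pi_j=\omega_j/(1-r_jz)$. Then $\pi_0=1$, and the coefficients of each $\pi_j$ are non-negative with sum one. For $1\le j\le J$ define
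\[
\chi_j=\pi_{j-1}-\pi_j,\qquad
H_j=\frac14\bigg[\Big(\frac{1+r_jz}{1-r_jz}\Big)^{2-1/\ell}-1\bigg],
\]
using the principal branch. These filters have real coefficients, and $H_j(0)=0$. The filter $\chi_j$ selects frequencies near $\omega_j$. The filter $H_j$ is close to a double summation, so it gives momentum to the flows, as in second-order diffusion schemes~\cite{MGS}. The fractional exponent supplies damping; fractional-order consensus networks are studied in~\cite{Si}.

\begin{lm}
\label{l:filter}
Let $1\le j\le J$ and $0\le\mu\le2$. Then $1+\mu H_j$ has no zero in the closed unit disc. For $z=e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$, and $\sigma=\omega_j^2+\varphi^2$,
\[
|H_j|\le\frac C\sigma,\qquad
\Big|\frac{\chi_j}{1-z}\Big|\le\frac{C\omega_j}\sigma,\qquad
\frac1{|1+\mu H_j|}\le\frac{C\ell\,\sigma}{\sigma+\mu}.
\]
\end{lm}

\begin{proof}
On the circle, $|1-r_jz|^2\asymp|1-r_{j-1}z|^2\asymp\sigma$. The second bound follows from the identity
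\[
\frac{\chi_j}{1-z}=\frac{\omega_j}{(1-r_{j-1}z)(1-r_jz)} .
\]
Let $q=(1+r_jz)/(1-r_jz)$. On the circle, $1+|q|\asymp\sigma^{-1/2}$ and $(1+|q|)^{1/\ell}\le(4/\omega_J)^{1/\ell}\le C$. So $1+|q|^{2-1/\ell}\asymp1/\sigma$, which gives the first bound.

Throughout the closed disc, $q$ has positive real part. The two terms of
\[
1+\mu H_j=(1-\mu/4)+(\mu/4)\,q^{2-1/\ell}
\]
therefore make an angle of at most $\pi-\pi/(2\ell)$. Projecting onto the bisector, we obtain
\[
|1+\mu H_j|\ge\sin\Big(\frac\pi{4\ell}\Big)\Big(\frac12+\frac\mu4|q|^{2-1/\ell}\Big)>0 .
\]
On the circle the right side is at least $c(1+\mu/\sigma)/\ell$.
\end{proof}

We now define the policy. An item arriving at $S_i$ draws two independent nodes from the distribution $(\alpha_{iv}/\lambda_i)_v$. If they form an edge $e=(v,w)$, the item goes to $w$ with probability
\[
\frac12\Big(1+\frac{\gamma u_e}{u_e^\alpha}f_e\Big)
\]
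and to $v$ otherwise. The bias $f_e\in[-\frac12,\frac12]$ is specified below. If they do not form an edge, the item goes to the first node drawn. The pair $e$ is drawn at total rate $2u^\alpha_e$. So the vector of arrival rates at the nodes is $\1-\gamma\sum_eu_ef_eb_e$, and its entries lie in $[\frac12,\frac32]$.

From here on we use the rescaled shape $Z(t)=\gamma\tilde X(t/\gamma^2)$ and its time scale. It jumps by $\gamma F\delta_v$ at a rate of at most $2\gamma^{-2}$, its total jump rate is $n\gamma^{-2}$, and
\begin{equation}
\label{sde}
dZ=-\sum_eu_ef_eb_e\,dt+dM,
\end{equation}
where $M$ is a martingale.

Divide time into \emph{epochs}. An epoch consists of $T=N^{20}$ \emph{rounds}, numbered $m=0,\dots,T-1$. A round consists of \emph{slots} $j=0,\dots,J$, each of length $\tau=C_1\ell^6$. The absolute constant $C_1\ge1$ is fixed in the proof of Lemma~\ref{l:good}. An epoch thus has length $\Theta=T(J+1)\tau$. The policy starts afresh in each epoch, so we describe it on $[0,\Theta]$. Put
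\[
x=Z(0),\qquad W(t)=Z(t)-(1-t/\Theta)x .
\]
Then $W(0)=0$ and $W(\Theta)=Z(\Theta)$. Let $\Delta^j_m\in\R^n_0$ be the increment of $W$ over slot $j$ of round $m$. Define the following sequences, indexed by $m$:
\begin{equation}
\label{policy}
\begin{gathered}
D=\Delta^0+\sum_{j=1}^J(1-\chi_j)\Delta^j,\qquad Y^j=D+\Delta^j\quad(1\le j\le J),\\
g^j_e=c^j_e\,H_j\nabla_eY^j\quad(1\le j\le J),\qquad g^0_e=\sum_{j=1}^J(\chi_j-1)g^j_e .
\end{gathered}
\end{equation}
Since $H_j(0)=0$, the numbers $g^j_{e,m}$ are known when round $m$ begins. During slot $j$ of round $m$ the policy $P^*$ uses the bias
\begin{equation}
\label{bias}
f_e=\frac{g^j_{e,m}}{\tau u_e},
\end{equation}
subject to two \emph{corrections}. First, this value is truncated to $[-\frac12,\frac12]$. Second, whenever $|\nabla_eW(t-)|>N^3$, it is replaced by $\frac12\operatorname{sign}\nabla_eW(t-)$.

The filters are scalar, so they commute with $\nabla_e$. Hence $f_e$ depends only on the time and on the history of the load difference along $e$ in the current epoch. Thus $P^*$ is local.

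The idea is that slot $j\ge1$ runs a fast feedback loop with the conductances $c^j$. Slot $0$ cancels the resulting flow, except for its frequencies near $\omega_j$. The combination $D$ recovers the noise from the observations, as in internal model control~\cite{GM}.

\begin{lm}
\label{l:good}
For suitable $C_1$ and large $N_0$, there are deterministic numbers $R_v$ with $\D_k(R)\le C\ell^{18}\D_k(s)$ for all $k$, such that whenever $|x|\le N^{10}$,
\[
\P_x\big(|W_v(t)|\le R_v\text{ for all }v\text{ and all }t\le\Theta\big)\ge1-N^{-100}.
\]
\end{lm}

\begin{proof}
Let $\xi^j_m$ be the increment of $M(t)+tx/\Theta$ over slot $j$ of round $m$. In a round without corrections, \eqref{sde} and \eqref{bias} give
\begin{equation}
\label{ideal}
\Delta^j_m=\xi^j_m-\sum_eg^j_{e,m}b_e,\qquad 0\le j\le J .
\end{equation}
Given $\xi$, equations \eqref{policy} and \eqref{ideal} form a forward recursion. We first study its solution, driven by the actual $\xi$ and denoted by the same letters. At the end we show that it agrees with the actual process with high probability.

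The flows cancel in $D$, and $\Delta^j=\xi^j-H_jL_jY^j$ for $j\ge1$. Therefore
\begin{equation}
\label{solve}
D=\xi^0+\sum_{j=1}^J(1-\chi_j)\xi^j,\qquad Y^j=(I+H_jL_j)^{-1}(D+\xi^j).
\end{equation}
Let $h_m=\sum_{m'\le m}\sum_{j=0}^J\Delta^j_{m'}$, with $h_{-1}=0$. Since $(1-z)h=D+\sum_{j\ge1}\chi_j\Delta^j$ and $\sum_{j\ge1}\chi_j=1-\pi_J$,
\begin{equation}
\label{h}
h=\frac{\pi_J}{1-z}D+\sum_{j=1}^J\frac{\chi_j}{1-z}Y^j .
\end{equation}

\emph{Concentration.} Let $a(t)$ be deterministic and equal to $a^j_m\in\R^n$ on slot $j$ of round $m$. Put $\|a\|^2=\sum_{j,m}|a^j_m|^2$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the process
\[
\exp\Big(\theta\int_0^t\langle a,dM\rangle-2\theta^2\int_0^t|a|^2\,dt'\Big)
\]
is a supermartingale when $|\theta|\le1/\|a\|$. Take $\theta=\pm\sqrt{\ell/\tau}/\|a\|$. The maximal inequality shows that, except with probability $2e^{-198\ell}$,
\begin{equation}
\label{conc}
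\sup_{t\le\Theta}\Big|\int_0^t\langle a,dM\rangle\Big|\le200\sqrt{\tau\ell}\,\|a\| .
\end{equation}
As $|x|\le\sqrt T$, the deterministic part of $\xi$ contributes at most $\|a\|$ to the linear form $\sum_{j,m}\langle a^j_m,\xi^j_m\rangle$. So when \eqref{conc} holds, this form is at most $201\sqrt{\tau\ell}\,\|a\|$ in absolute value.

\emph{The linear forms.} Let $b\in\R^n_0$, and let $\Psi$ be either $H_j$ or $\chi_j/(\omega_j(1-z))$. By \eqref{solve}, $\langle b,(\Psi Y^j)_m\rangle$ is a linear form in $\xi$. Each of the $J+1$ sequences $\xi^i$ enters $D+\xi^j$ through a scalar filter bounded by $4$ on the unit circle. For an eigenvalue $\mu$ of $L_j$, Lemma~\ref{l:filter} gives
\[
\int_{-\pi}^\pi\Big|\frac{\Psi}{1+\mu H_j}\Big|^2d\varphi
\le C\ell^2\int_\R\frac{d\varphi}{(\varphi^2+\omega_j^2+\mu)^2}
\le C\ell^2(\omega_j^2+\mu)^{-3/2}.
\]
By Parseval's identity in an eigenbasis of $L_j$, the coefficients of the form satisfy
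\[
\|a\|^2\le C\ell^3\,|G_j^{-3/4}b|^2 .
\]
We use this with $b=b_e$ and with $b=F\delta_v$. We also use the forms $D_{m,v}$, and the functions $a$ equal to $\delta_v$ on one round and zero elsewhere. For these last two families, $\|a\|^2\le C\ell$.

There are at most $N^{24}$ functions $a$ in all. So \eqref{conc} holds for all of them with probability at least $1-N^{-100}$. Assume this event from now on.

By Lemma~\ref{l:cond}, $|g^j_{e,m}|\le C\sqrt\tau\,\ell^2u_e$ for $j\ge1$. The absolute values of the coefficients of $\chi_j-1$ sum to at most $3$, so $|g^0_{e,m}|\le C\sqrt\tau\,\ell^3u_e$. These constants do not depend on $C_1$. We fix $C_1$ so large that
\begin{equation}
\label{feasible}
|g^j_{e,m}|\le\tau u_e/2\qquad\text{for all }e,\ m<T,\ 0\le j\le J .
\end{equation}
The first $T$ coefficients of $\pi_J/(1-z)$ are at most $T\omega_J=1/T$. Hence \eqref{h} gives
\begin{equation}
\label{hbound}
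|h_{m,v}|\le C\ell^5\Big(1+\sum_{j=1}^J\zeta^j_v\Big).
\end{equation}
Whatever biases are used, each coordinate of the drift in \eqref{sde} is at most $1/2$ in absolute value. So by \eqref{conc}, within any round each coordinate of the actual process $W$ moves by at most $C\ell^7$. Let $R_v$ be the sum of this bound and the right side of \eqref{hbound}. By Lemma~\ref{l:cond} and the triangle inequality,
\[
\sqrt{\D_k(R)}\le C\ell^7\sqrt k+C\ell^5J\ell^3\sqrt{\D_k(s)}\le C\ell^9\sqrt{\D_k(s)} .
\]
In particular, $R_v\le C\ell^9N\le N^3/2$ when $N_0$ is large.

\emph{No correction occurs.} Suppose that there was none before round $m$. Then $W$ starts round $m$ at $h_{m-1}$, and the actual numbers $g^j_{e,m}$ are those of the recursion. By \eqref{feasible} they are not truncated. Moreover $|W_v|\le R_v\le N^3/2$ throughout the round, so the second correction does not occur either. Induction on $m$ proves the lemma.
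\end{proof}

The second correction brings the system back after a rare failure. It works by the drift argument that gives stability in~\cite{MSV}.

\begin{lm}
\label{l:safe}
Let $\phi(y)=(|y|^2+N^{14})^{1/2}$ and $V=\exp(N^{-4}\phi)$. If $N_0$ is large, then for every $x$ and every $t\le\Theta$,
\[
\E_xV(W(t))\le e^{3N^3}+\tfrac12V(x).
\]
\end{lm}

\begin{proof}
Write $y=W(t-)$. The corrections ensure that $f_e\nabla_ey\ge\frac12|\nabla_ey|-N^3$. By Lemma~\ref{l:reduce}(b,c), every non-trivial cut has weight at least $1/N$. Integrating over the level sets of $y$ gives $\TV(y)\ge(\max y-\min y)/N\ge2|y|/N^2$. Hence
\[
\sum_eu_ef_e\nabla_ey\ge N^{-2}|y|-N^4 .
\]
A jump at $v$ changes $\phi$ by an amount $d$ with $|d|\le\gamma$ and $d\le(2\gamma y_v+\gamma^2)/(2\phi(y))$. Using $e^a-1\le a+a^2$ for $|a|\le1$, we find that the drift of $V(W)$ is at most
\[
N^{-4}V(y)\Big(\frac{|x|}\Theta-\frac{|y|}{N^2\phi(y)}+3N^{-3}\Big).
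\]
If $|y|\ge N^7$, the bracket is at most $|x|/\Theta-N^{-3}$. Otherwise $V(y)\le e^{2N^3}$. In both cases the drift is at most
\[
\theta V(y)+e^{2N^3},\qquad\text{where }\theta=N^{-4}(|x|/\Theta-N^{-3}).
\]
Since $V(0)=e^{N^3}$, Gronwall's inequality gives
\[
\E_xV(W(t))\le e^{2N^3}(1+\Theta)\max(1,e^{\theta\Theta})\le e^{3N^3}\big(1+e^{-N^{13}}V(x)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The values $x_p=Z(p\Theta)$, $p\ge0$, form a time-homogeneous Markov chain. It is irreducible because every node always receives items at a rate bounded away from zero. By Lemma~\ref{l:safe} with $t=\Theta$ and Foster's criterion, it is positive recurrent. So we may take $t_0=\Theta/\gamma^2$.

The same lemma gives $\E V(x_p)\le2e^{3N^3}+2^{-p}V(x_0)$. This is at most $3e^{3N^3}$ for all large $p$, and for all $p$ if $x_0=0$. Consider an epoch that starts at such an $x_p$. Then also $\E V(W(t))\le3e^{3N^3}$ throughout the epoch. Therefore
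\[
\P(|x_p|>N^{10})\le N^{-100},\qquad \E|W(t)|^4\le CN^{28}.
\]
By Lemma~\ref{l:good} and the Cauchy--Schwarz inequality,
\[
\E\,\D_k(W(t))\le\D_k(R)+(CN^{28}\cdot2N^{-100})^{1/2}\le C\ell^{18}\D_k(s).
\]
Now $Z=W+(1-t/\Theta)x_p$, and for $p\ge1$ the vector $x_p$ is the final value of $W$ in the preceding epoch. So $\E\,\D_k(Z)\le C\ell^{18}\D_k(s)$ at all large times, and at all times if $x_0=0$. It remains to divide by $\gamma^2$ and use Lemma~\ref{l:reduce}(d). With $N_0$ fixed we have $\ell\le C\log n$, which gives the factor $C(\log n)^{20}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}
\label{s:lower}

We may assume that $\cost_k(P)<\infty$, so that $\E|\tilde X(t)|^2$ is bounded. Let $r_{iv}(t)=\lambda_iP^{(i)}_v(t)$. Choose a sequence of horizons $t\to\infty$ along which
\[
\frac1t\int_0^t\E\,r_{iv}(t')\,dt'\to\alpha_{iv},\qquad
\frac1t\int_0^t\E|\tilde X_v(t')|\,dt'\to m_v
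\]
for all $i,v$. All time averages below are taken along this sequence. Since $\E X_v(t)/t\to1$, we have $\alpha\in\A$.

The total load modulo $n$ tends in law to the uniform distribution, and $|\tilde X_v|$ is at least the distance from the average load to $\Z$. Hence
\begin{equation}
\label{round}
m_v\ge\lfloor n^2/4\rfloor/n^2\ge1/5 .
\end{equation}

That a small cut forces large fluctuations is the principle behind the lower bounds of~\cite{BF,O2}. Here we measure the cut with the policy's own long-run splitting $\alpha$.

\begin{lm}
\label{l:cut}
If $1\le|A|\le n/2$, then
\[
\cp_\alpha(A)\sum_{v\in A}m_v\ge\frac{|A|}{448}.
\]
\end{lm}

\begin{proof}
Write $a=|A|$ and $m(A)=\sum_{v\in A}m_v$. Let $r_i=\sum_{v\in A}r_{iv}\in[0,\lambda_i]$ and $r=\sum_ir_i$. By convexity,
\[
|r_i-\alpha_i(A)|\le\Big(1-\frac{r_i}{\lambda_i}\Big)\alpha_i(A)+\frac{r_i}{\lambda_i}\alpha_i(A^c).
\]
Since $\sum_i\alpha_i(A)=a$, the upper limit of the time average of $\E|r-a|$ is at most $2\cp_\alpha(A)$.

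The process $Y=\sum_{v\in A}\tilde X_v$ jumps by $1-a/n\ge1/2$ at rate $r$, and by $-a/n$ at rate $n-r$. Its drift is $r-a$. Put $B=2m(A)+1$, and let $f$ be the convex function with $f(0)=f'(0)=0$ and $f''=B^{-1}\1_{[-B,B]}$. Then $|f'|\le1$, and the drift of $f(Y)$ is at least
\[
-|r-a|+\frac r{8B}\1_{\{|Y|\le B-1\}}
\ge-2|r-a|+\frac a{8B}\Big(1-\frac{|Y|}{B-1}\Big).
\]
As $\E f(Y)$ is bounded, the time average of the expected drift tends to zero. This gives $a/(16B)\le4\cp_\alpha(A)$. Finally, $B\le7m(A)$ by \eqref{round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Arrange the bottlenecks of $\alpha$ as $\beta_{(1)}\le\dots\le\beta_{(n)}$, and the numbers $m_v$ as $m_{(1)}\ge\dots\ge m_{(n)}$. By Lemma~\ref{l:cut}, $\beta_{(1)}>0$.

Fix $j$. Let $\mathcal F$ be the family of sets $A$ with $|A|\le n/2$ and $\cp_\alpha(A)\le\beta_{(j)}$. Its union $U$ has at least $j$ nodes. Among the subfamilies of $\mathcal F$ that cover $U$, choose one with the least total size. Its members are disjoint. Indeed, if two members $A,A'$ intersected, then by \eqref{posi} one of $A\setminus A'$ and $A'\setminus A$ would lie in $\mathcal F$, and we would obtain a smaller cover.

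By Lemma~\ref{l:cut}, the mean of $m_v$ over $U$ is therefore at least $1/(448\beta_{(j)})$. So
\[
\frac1{\beta_{(j)}}\le448\,\frac{m_{(1)}+\dots+m_{(j)}}j .
\]
Hardy's inequality \eqref{hardy} and Jensen's inequality now give
\[
\Gamma_k\le\sum_{j\le k}\beta_{(j)}^{-2}\le4\cdot448^2\sum_{j\le k}m_{(j)}^2\le10^6\,\cost_k(P).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:markov}}
\label{s:markov}

Describe the shape by $\eta\in\Z^{n-1}$, where $\eta_v=X_{v+1}-X_v$. In this section $\delta_1,\dots,\delta_{n-1}$ are the coordinate vectors of $\Z^{n-1}$, and $\delta_0=\delta_n=0$. Storing an item at $v$ adds $d_v=\delta_{v-1}-\delta_v$ to $\eta$. Under a local Markov policy this happens at rate
\[
r_v(\eta)=1+q_v(\eta_v)-q_{v-1}(\eta_{v-1}),
\]
where $q_0=q_n=0$ and the other $q_v:\Z\to[-\eps,\eps]$ are arbitrary.

The chain is irreducible. We may assume that $\cost_n(P)<\infty$. Then the chain has a stationary law $\mu$, and $\E_\mu\D_n\le\cost_n(P)$ by Fatou's lemma.

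Define a product measure $\pi(\eta)=\prod_v\pi_v(\eta_v)$, possibly of infinite mass, by $\pi_v(0)=1$ and
\begin{equation}
\label{pi}
\pi_v(a+1)\big(1+q_v(a+1)\big)=\pi_v(a)\big(1-q_v(a)\big),\qquad a\in\Z .
\end{equation}
Consecutive values of $\pi_v$ differ by a factor of at most $e^{3\eps}$. Divide $\Z$ into intervals of $\lfloor1/\eps\rfloor$ points, and divide $\Z^{n-1}$ into the corresponding cubes. On each interval, $\pi_v$ varies by a bounded factor.

We compare $\mu$ with $\pi$ by an entropy production estimate, in the spirit of the relative entropy method~\cite{Y}.

\begin{lm}
\label{l:mixture}
The law $\mu$ is within total variation distance $Cn^2\eps$ of a mixture of the laws obtained by conditioning $\pi$ on a cube.
\end{lm}

\begin{proof}
Let $\psi=\mu/\pi$, and put
\[
Q(\eta,v)=\pi(\eta)r_v(\eta)\psi(\eta),\qquad Q'(\eta,v)=\pi(\eta)r_v(\eta)\psi(\eta+d_v).
\]
Sums without indices run over all $(\eta,v)$. We have $\sum Q=n$ and $\sum Q'\le Cn$. The law $\mu$ has a finite second moment, hence finite entropy, and $|\log\pi|$ grows at most linearly. So $\log\psi\in L^1(\mu)$, and stationarity gives
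\begin{equation}
\label{entropy}
\sum Q\log(Q/Q')=0 .
\end{equation}

Let $g(\eta,v)=q_vq_{v-1}/r_v$. Then $|g|\le2\eps^2$ and $r_v(1-g)=(1+q_v)(1-q_{v-1})$. By \eqref{pi}, the value of $\pi(1+q_v)(1-q_{v-1})$ at $\eta$ equals the value of $\pi(1-q_v)(1+q_{v-1})$ at $\eta+d_v$. Therefore
\[
\sum Q'(1-g)=\E_\mu\sum_v(1-q_v)(1+q_{v-1})=n-\E_\mu\sum_vq_vq_{v-1}=\sum Q(1-g).
\]
Combine this with \eqref{entropy} and the inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$:
\[
\sum\big(\sqrt Q-\sqrt{Q'}\big)^2\le\sum(Q'-Q)=\sum(Q'-Q)g\le2\eps^2\sum|Q'-Q| .
\]
By the Cauchy--Schwarz inequality, the left side is at least $(\sum|Q'-Q|)^2/(Cn)$. Hence $\sum|Q'-Q|\le Cn\eps^2$. Writing $\|\cdot\|$ for the norm in $L^1(\pi)$, we obtain
\[
\sum_{v=1}^n\|\psi(\cdot+d_v)-\psi\|\le Cn\eps^2 .
\]
Since $\delta_{w-1}=\delta_w+d_w$ and $\pi(\eta)\le C\pi(\eta+\delta_w)$, telescoping over $w=n,\dots,v+1$ gives
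\[
\|\psi(\cdot+\delta_v)-\psi\|\le Cn\eps^2,\qquad 1\le v<n .
\]

Let $E_v$ average a function over the interval that contains $\eta_v$, with weights $\pi_v$, keeping the other coordinates fixed. It is a contraction of $L^1(\pi)$. The weights on an interval are comparable, so
\[
\|\psi-E_v\psi\|\le C\eps^{-1}\|\psi(\cdot+\delta_v)-\psi\|\le Cn\eps .
\]
Thus $\|\psi-E_1\cdots E_{n-1}\psi\|\le Cn^2\eps$. The measure $\pi\,E_1\cdots E_{n-1}\psi$ is the required mixture.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:markov}]
Consider
\[
Y=\sum_{v=1}^n(2v-n-1)\tilde X_v=\sum_{v=1}^{n-1}v(n-v)\eta_v ,
\]
which satisfies $Y^2\le n^3\D_n(\tilde X)$. Under $\pi$ conditioned on a cube, the $\eta_v$ are independent. Each has variance at least $c\eps^{-2}$ and lies in an interval of length at most $1/\eps$. So under this law, $\E Y^2\ge cn^5\eps^{-2}$ and $\E Y^4\le C(\E Y^2)^2$. By the Paley--Zygmund inequality,
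\[
\P\big(Y^2\ge c_1n^5\eps^{-2}\big)\ge c_2
\]
for absolute constants $c_1,c_2>0$, uniformly over the cubes.

If $n^2\eps$ is below a small absolute constant, Lemma~\ref{l:mixture} shows that the same event has $\mu$-probability at least $c_2/2$. Hence $\cost_n(P)\ge cn^2\eps^{-2}$. The theorem follows because $\Gamma_n\le4n\eps^{-2}$, by Example~\ref{examples}(c).
\end{proof}

\end{document}
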